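\documentclass{article}

\usepackage{amsmath, amsthm, amssymb, hyperref}

\title{Separable XPL: A short proof of decidability \\ for finite
  probabilistic transition systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\diam}[1]{\langle #1 \rangle}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\fpe}{\mathit{FPE}}
\newcommand{\ppa}{\mathit{PPA}}
\newcommand{\true}{\mathsf{tt}}
\newcommand{\false}{\mathsf{ff}}
\newcommand{\PR}{\mathsf{Pr}}
\newcommand{\meas}{\mathsf{m}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\rt}{\mathsf{root}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hR}{\widehat{R}}

\begin{document}

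\maketitle

\begin{abstract}
XPL is a temporal logic for systems with probabilistic and
nondeterministic choice, built on the guarded, alternation-free modal
mu-calculus.  Its central result, due to Gorlin and Ramakrishnan, is
that model checking is decidable for separable formulae.  We give a
short proof for all separable formulae, over finite systems with
rational probabilities and thresholds.  The proof unfolds a formula
and, from time to time, rejects its overdue least fixed point
obligations.  The optimal probabilities then form the greatest vector
satisfying three inequalities, all expressible in the first-order
theory of the reals.  The argument also covers formulae that combine
least and greatest fixed points, for which we show that the stratified
equations of the 2016 proof can give the wrong value.
\end{abstract}

\section{Introduction}

Generalized Probabilistic Logic (GPL)~\cite{gpl} measures the
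probability that a random tree, generated by a probabilistic system,
satisfies a formula of the modal $\mu$-calculus.  Gorlin and
Ramakrishnan~\cite{xpl} extended it to XPL, in which a scheduler
resolves internal nondeterministic choices so as to maximize this
probability.  Model checking then becomes undecidable.  Their main
theorem is that it remains decidable for \emph{separable} formulae
(see also~\cite{sepgpl}).  This class captures PCTL* over Markov
decision processes (MDPs), termination of $1$-exit recursive MDPs, and
reachability in branching MDPs.

The optimal probabilities of separable formulae satisfy one-step
equations built from polynomials and maxima.  These equations may have
many solutions, and the difficulty is to select the right one.  The
argument in~\cite{xpl} builds a dependency graph, divides its equations
into strata, and takes a least or a greatest solution in each.  It
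appeals to the analysis of the GPL algorithm, to a result on stochastic
games~\cite{indp}, and to strategy improvement.

In this paper, we select the solution by means of \emph{deadlines}.
Each pending obligation receives a mark, and counts as false if the
mark is still there at the next deadline.  Meeting an infinite sequence
of deadlines guarantees the formula, while a sufficiently distant
deadline costs arbitrarily little probability.

\medskip
\noindent
\textbf{Contributions and Significance:}\quad We prove that model
checking separable XPL over finite systems with rational data is
decidable (Corollary~\ref{cor:dec}).  Each probabilistic comparison
becomes a single $\exists\forall$ sentence over the reals, however its
fixed points are nested.  The proof needs no strata, strategy
improvement, determinization of automata, or theory of stochastic
games.  It imports two classical results, neither of them about
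probability: the game semantics of the $\mu$-calculus and Tarski's
theorem.  It also repairs a step of~\cite{xpl}, whose stratified
equations can miss the value of ``infinitely often $A$''
(Example~\ref{ex:modchk}).

The one-step equations and the use of Tarski's theorem are retained
from~\cite{xpl}.  The marks come from the breakpoint construction of
Miyano and Hayashi~\cite{mh}, and the choice of deadlines follows the
proof of Choquet's capacitability theorem~\cite{choquet}.
Sect.~\ref{sec:concl} discusses other related work.

%---------------------------------------------------------------------
\section{Preliminaries}\label{sec:prelim}
This section recalls the definitions of~\cite{xpl} and states the two
results that we import.

\subsection{Probabilistic Labeled Transition Systems}
\begin{definition}[PLTS]
  A finite \emph{probabilistic labeled transition system} $L$ has a
  finite set $S$ of states, each labeled with atomic propositions, and
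  a finite set $\Act$ of actions.  For each $s \in S$ and $a \in \Act$
  it has a finite set $\Delta(s,a)$ of probability distributions on
  $S$.  The actions \emph{present} at $s$ form the set $\Act(s) = \{a
  \mid \Delta(s,a) \neq \emptyset\}$.
\end{definition}
Since they are inputs to an algorithm, all probabilities and thresholds
are taken to be rational.  Real algebraic numbers would work equally
well.

An \emph{outcome}, or maximal d-tree, is a tree labeled by states.  A
node labeled $s$ has exactly one $a$-child for each $a \in \Act(s)$,
labeled by a state in the support of some member of $\Delta(s,a)$.  We
write $\mathcal{M}$ for the set of outcomes, $\rt(T)$ for the state at
the root of $T$, and $T_a$ for the subtree at the root's $a$-child.

A \emph{scheduler} $\gamma$ selects $\gamma(\sigma,a) \in \Delta(s,a)$
for each finite path $\sigma$ of $L$, with last state $s$, and each $a
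\in \Act(s)$.  Grow an outcome from a state $s_0$ by drawing the
$a$-child of the node reached along $\sigma$ from $\gamma(\sigma,a)$,
with independent draws.  This defines a probability measure
$\meas^\gamma_{s_0}$ on the $\sigma$-field generated by finite prefixes.
The \emph{probabilistic value} of a measurable set $E \subseteq
\mathcal{M}$ at $s$ is
\[
  \PR_s(E) = \sup_\gamma \meas^\gamma_s(E).
\]

\subsection{XPL Syntax and Semantics}
State formulae $\phi$ and fuzzy formulae $\psi$ are generated as
follows, where $A$ is an atomic proposition, $p \in [0,1]$, and
$\mathord{\bowtie} \in \{>,\geq,<,\leq\}$:
\[
  \begin{array}{l}
    \phi ::= \true \mid \false \mid A \mid \neg A \mid \phi \land \phi
    \mid \phi \lor \phi \mid \PR_{\bowtie p}\psi \\
    \psi ::= \phi \mid X \mid \psi \land \psi \mid \psi \lor \psi \mid
    \diam{a}\psi \mid [a]\psi \mid \mu X.\psi \mid \nu X.\psi
  \end{array}
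\]
As in~\cite{xpl}, the argument of $\PR$ must be closed,
\emph{guarded} (a modality separates each variable from its binder),
and \emph{alternation-free} (no $\mu$-bound variable is free in a
$\nu$-subformula, and vice versa).

A closed fuzzy formula denotes a set $\Theta(\psi)$ of outcomes.  State
formulae are evaluated at the root, and $\land,\lor$ denote
$\cap,\cup$.  An outcome $T$ satisfies $\diam{a}\psi$ if $a$ is present
at $\rt(T)$ and $T_a$ satisfies $\psi$.  It satisfies $[a]\psi$ if $a$
is absent or $T_a$ satisfies $\psi$.  The formula $\mu X.\psi$ denotes
the union of the finite iterates of $\psi$ from $\emptyset$, and $\nu
X.\psi$ the intersection of those from $\mathcal{M}$.  All these sets
are therefore measurable.  Finally, $s \models \PR_{\bowtie p}\psi$ iff
$\PR_s(\Theta(\psi)) \bowtie p$.

On outcomes, every operator except $\nu$ commutes with increasing
unions, and every operator except $\mu$ with decreasing intersections.
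By alternation-freeness, the iterations above thus reach the least and
greatest fixed points, and $\Theta$ is the ordinary $\mu$-calculus
semantics.

We will use that semantics in its game form.  A formula is
\emph{non-probabilistic} if it is a state formula, or a modality
applied to $\true$ or $\false$.  The \emph{expansion} $\fpe(\psi)$ is
obtained by unfolding fixed points that are not under a modality, until
we have an and-or expression whose leaves are non-probabilistic or
modal.  This terminates by guardedness.  A leaf is \emph{settled} at
$s$ if it is non-probabilistic or its action is absent at $s$.  Such a
leaf has the same truth value on all outcomes with root $s$.

In a \emph{round} from position $(T,\psi)$, two players descend through
$\fpe(\psi)$, the verifier choosing at $\lor$ and the refuter at
$\land$.  If they reach a leaf settled at $\rt(T)$, the play ends, and
the verifier wins iff the leaf is true.  At any other leaf
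$\diam{a}\chi$ or $[a]\chi$, play continues from $(T_a,\chi)$.  A round
is a \emph{$\nu$-round} if its descent passes through an unfolded
$\nu$-formula.  The verifier wins an infinite play iff it has
infinitely many $\nu$-rounds.

\begin{fact}[Game semantics~\cite{se,stirling}]\label{fact:game}
  For closed, guarded, alternation-free $\psi$, we have $T \in
  \Theta(\psi)$ iff the verifier has a winning strategy from
  $(T,\psi)$.
\end{fact}
The usual winning condition asks that the outermost fixed point
unfolded infinitely often be a $\nu$.  Ours is the same, because
without alternation all fixed points unfolded infinitely often are of
one kind.

\begin{fact}[Tarski~\cite{tarski}]\label{fact:tarski}
  The first-order theory of $(\mathbb{R},+,\cdot,0,1,\leq)$ is
  decidable.
\end{fact}

\subsection{Separability of Fuzzy Formulae}
Let $\oplus$ range over $\{\land,\lor\}$.  The operation $\ppa$ deletes
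the non-probabilistic leaves of an expansion, so that $\chi \oplus
\phi$ becomes $\chi$; possibly nothing remains.  \emph{Grouping}
rewrites an and-or expression by associativity, commutativity, and the
rules
\begin{gather*}
  \diam{a}\chi \oplus \diam{a}\chi' \to \diam{a}(\chi \oplus \chi'),
  \qquad [a]\chi \oplus [a]\chi' \to [a](\chi \oplus \chi'), \\
  [a]\chi \land \diam{a}\chi' \to \diam{a}(\chi \land \chi').
\end{gather*}

\begin{definition}[Separability]\label{def:sep}
  The \emph{separable} formulae form the largest set $\mathcal{S}$ of
  closed fuzzy formulae with the following property.  For $\psi \in
  \mathcal{S}$, the expression $\ppa(\fpe(\psi))$ is empty, or can be
  grouped so that its leaves $\diam{a}t_a$ or $[a]t_a$ have pairwise
  distinct actions and bodies $t_a \in \mathcal{S}$.
\end{definition}
The wording in~\cite{xpl} requires, recursively for all subformulae of
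the grouped expression, that the operands of a connective have disjoint
sets of actions.  Every formula meeting that requirement meets
Definition~\ref{def:sep}.

%---------------------------------------------------------------------
\section{Marked Formulae}\label{sec:marks}
Fix a finite PLTS $L$ and a closed, guarded, alternation-free formula
$\psi$.  Let $Q$ be its Fischer--Ladner closure: the finite set of
formulae reached from $\psi$ by unfolding fixed points and taking
operands of connectives and modalities, without entering state
formulae.  Each $q \in Q$ gives two Boolean \emph{variables}, the
unmarked $q$ and the \emph{marked} $\bar q$.  A mark records that we
are waiting for a $\nu$-round.  Let $\mathbb{B}$ be the finite set of
monotone Boolean functions of these variables, constants included.

For a state $s$, obtain $\partial_s q$ from $\fpe(q)$ by replacing each
leaf settled at $s$ with its truth value, and each other leaf
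$\diam{a}r$ or $[a]r$ with an \emph{atom} $(a,r)$.  Obtain $\partial_s
\bar q$ in the same way, but use the atom $(a,\bar r)$ when no
$\nu$-formula was unfolded above the leaf.  Thus a mark survives
exactly until the next $\nu$-round.  We extend $\partial_s$ to
$\mathbb{B}$ by substitution.

\subsection{Deadlines}
A \emph{valuation} $U$ assigns a measurable set $U(z) \subseteq
\mathcal{M}$ to each variable $z$.  Valuations are ordered by pointwise
inclusion.  The valuation $\top$ is constantly $\mathcal{M}$, and the
valuation $\Theta$ assigns $\Theta(q)$ to both $q$ and $\bar q$.

\begin{definition}[Step and reset]
  The \emph{step} $DU$ of a valuation $U$ assigns to $z$ the set of
  outcomes $T$ for which $\partial_{\rt(T)} z$ is true, when each atom
  $(a,z')$ is read as $T_a \in U(z')$.  The \emph{reset} $RU$ is given
  by
  \[
    (RU)(q) = U(\bar q), \qquad (RU)(\bar q) = \emptyset .
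  \]
\end{definition}
A reset is a deadline: it rejects the marked obligations and marks the
others.  Membership in $(DU)(z)$ or $(RU)(z)$ is a monotone function of
finitely many memberships in $U$.  Hence $D$ and $R$ are monotone and
commute with intersections of decreasing sequences.

\begin{lemma}[Deadlines]\label{lem:dead}
  \leavevmode
  \begin{enumerate}
  \item[(a)] The valuations $D^nR\,\Theta$ increase with $n$, and their
    union is $\Theta$.
  \item[(b)] For all positive integers $n_1,n_2,\dots$, we have
    $\bigcap_k D^{n_1}R \cdots D^{n_k}R\,\top \subseteq \Theta$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) Unfolding preserves meaning, so $D\Theta = \Theta$.  As
  $\partial_s q$ has only unmarked atoms, every $D^nR\,\Theta$ agrees
  with $\Theta$ on unmarked variables.  On marked ones $R\,\Theta$ is
  empty.  Thus $R\,\Theta \subseteq DR\,\Theta \subseteq \Theta$, and
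  by monotonicity the sequence increases within $\Theta$.

  Now let $T \in \Theta(q)$, and fix a winning strategy from $(T,q)$.
  By K\"onig's lemma there is an $n$ such that every play following it
  ends in a true leaf, or has a $\nu$-round, within $n$ rounds.  Every
  position $(T',r)$ on these plays is winning, so $T' \in \Theta(r)$ by
  Fact~\ref{fact:game}.  Hence the first round leads to a leaf of
  $\partial_{\rt(T)}\bar q$ that is $\true$, a true unmarked atom, or a
  marked atom from which $n-1$ rounds suffice.  Induction on $n$ gives
  $T \in (D^nR\,\Theta)(\bar q)$.

  (b) Spell the infinite word $D^{n_1}RD^{n_2}R\cdots$ letter by letter
  as $O_1O_2\cdots$, and put $U_i = \bigcap_{k>i} O_{i+1}\cdots
  O_k\top$.  These intersections are decreasing, so $U_i =
  O_{i+1}U_{i+1}$, and $U_0$ is the valuation in the statement.

  Let $T_0$ belong to $U_0(q)$ or $U_0(\bar q)$.  Playing from
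  $(T_0,q)$, the verifier keeps a counter $i$, initially $0$, and the
  invariant $T \in U_i(z)$.  Here $T$ is the current tree and $z$ is
  the current formula, with or without a mark.  She increases $i$ by
  one as follows.
  \begin{itemize}
  \item If $O_{i+1} = D$, then $\partial_{\rt(T)} z$ is true under
    $U_{i+1}$.  She plays a round by choosing true disjuncts.  She
    either wins, or reaches an atom $(a,z')$ with $T_a \in U_{i+1}(z')$
    and continues with $T_a$ and $z'$.
  \item If $O_{i+1} = R$, then $U_i$ is empty on marked variables.  So
    $z$ is unmarked and $T \in U_{i+1}(\bar z)$.  She continues with
    $T$ and $\bar z$.
  \end{itemize}
  An infinite play meets every $R$ in the word.  The mark placed at one
  $R$ is gone by the next, so a $\nu$-round lies between them.  The
  verifier therefore wins, and $T_0 \in \Theta(q)$ by
  Fact~\ref{fact:game}.
\end{proof}

\subsection{Factorization}
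For $\beta \in \mathbb{B}$, let $\beta^R$ result from the simultaneous
substitutions $q \mapsto \bar q$ and $\bar q \mapsto \false$.  Let
$(a,\beta)$ result from replacing each variable $z$ with the atom
$(a,z)$.

\begin{definition}[Stable set]
  A \emph{factorization} of $\beta$ at $s$ is an identity of Boolean
  functions
  \begin{equation}\label{eqn:fact}
    \partial_s \beta = \rho\big((a,\beta_a)_{a \in \Act(s)}\big),
  \end{equation}
  where $\rho$ is monotone and each $\beta_a \in \mathbb{B}$.  A set
  $\mathcal{B} \subseteq \mathbb{B}$ is \emph{stable} if each $\beta
  \in \mathcal{B}$ has $\beta^R \in \mathcal{B}$ and has, at every
  state, a factorization with all $\beta_a \in \mathcal{B}$.
\end{definition}
In a factorization, each subtree is asked only one question.  The next
lemma is our only use of separability.

\begin{lemma}[Factorization]\label{lem:fact}
  If $\psi$ is separable, then the variable $\psi$ belongs to a stable
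  set.
\end{lemma}

\begin{proof}
  Let $t$ be an and-or expression with leaves in $Q$.  An
  \emph{instance} of $t$ replaces each leaf occurrence $q$,
  independently, with one of $q$, $\bar q$, $\true$, $\false$.  Let
  $\mathcal{B}$ consist of the functions given by instances of those
  $t$ that are separable as formulae.  It contains $\psi$ and the
  constants, and it is closed under $\beta \mapsto \beta^R$.

  Let $\beta$ be an instance of a separable $t$, and let $s \in S$.
  Then $\partial_s\beta$ is a \emph{filling} of $\fpe(t)$.  By this we
  mean that every leaf settled at $s$ is replaced with a constant, and
  every other leaf $\diam{a}r$ or $[a]r$ with $(a,r)$, $(a,\bar r)$, or
  a constant.  (Where the instance replaces $q$ with a constant, fill
  all of $\fpe(q)$ with that constant.)

  The non-probabilistic leaves can be deleted one at a time without
  changing the function.  Indeed, a constant $c$ in $\chi \oplus c$ is
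  either neutral for $\oplus$, and can be dropped, or absorbing, and
  can be dropped after refilling every leaf of $\chi$ with $c$.  So
  $\partial_s\beta$ is a constant, which factors trivially, or a
  filling of $\ppa(\fpe(t))$.

  Now group the latter expression as in Definition~\ref{def:sep}.
  Grouping only reorders and rebrackets leaves and moves a common
  action outward, so each step is valid for every filling.  It turns
  $\partial_s\beta$ into an and-or combination of terms $(a,\beta_a)$
  with distinct actions, where $\beta_a$ is an instance of the
  separable body $t_a$.  If $a$ is absent at $s$, then $\beta_a$ is
  constant and we absorb it into $\rho$.  If a present action does not
  occur, we take $\beta_a = \true$.  This gives~(\ref{eqn:fact}) with
  all $\beta_a \in \mathcal{B}$.
\end{proof}

%---------------------------------------------------------------------
\section{Model Checking Separable Formulae}\label{sec:modchk}
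Fix a stable set $\mathcal{B}$ containing $\psi$, and let $N = S \times
\mathcal{B}$.  For each $(s,\beta) \in N$, fix a
factorization~(\ref{eqn:fact}) with all $\beta_a \in \mathcal{B}$.  For
a valuation $U$, let $\beta(U)$ be the set obtained by evaluating
$\beta$ on the sets $U(z)$, with $\land,\lor$ read as $\cap,\cup$.
Define $\val(U) \in [0,1]^N$ by
\[
  \val(U)(s,\beta) = \PR_s(\beta(U)).
\]
Vectors are ordered pointwise, and $\val$ is monotone.  The number we
want is $\val(\Theta)(s,\psi)$.  The vector $e = \val(\top)$ is known:
$e(s,\beta)$ is $0$ if $\beta = \false$, and $1$ otherwise.

Step and reset have numerical counterparts.  Let $\widehat\rho(u)$ be
the probability that $\rho$ is true when its arguments are independent
and true with probabilities $u_a$.  This is a polynomial in $u$, and it
is monotone on the unit cube because $\rho$ is monotone.  For $x \in
[0,1]^N$, put
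\begin{align*}
  (\hD x)(s,\beta) &= \widehat\rho\Big(\Big(\max_{d \in \Delta(s,a)}
  \sum_{s' \in S} d(s')\, x(s',\beta_a)\Big)_{a \in \Act(s)}\Big), \\
  (\hR x)(s,\beta) &= x(s,\beta^R).
\end{align*}
Both are monotone, continuous maps from $[0,1]^N$ to itself.

Call a valuation \emph{finitary} if, for some $n$, membership in each
of its sets depends only on the first $n$ levels of an outcome.  The
valuation $\top$ is finitary, and $D$ and $R$ preserve this property.

\begin{lemma}[Probabilistic values]\label{lem:val}
  \leavevmode
  \begin{enumerate}
  \item[(a)] $\val(DU) = \hD\,\val(U)$ and $\val(RU) = \hR\,\val(U)$.
  \item[(b)] If the valuations $U_k$ increase, then $\val(\bigcup_k
    U_k) = \lim_k \val(U_k)$.
  \item[(c)] If they decrease and are finitary, then $\val(\bigcap_k
    U_k) = \lim_k \val(U_k)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Fix $(s,\beta) \in N$.

  (a) The claim for $R$ holds because $\beta(RU) = \beta^R(U)$.
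  By~(\ref{eqn:fact}), an outcome $T$ with root $s$ lies in $\beta(DU)$
  iff $\rho$ is true of the events $T_a \in \beta_a(U)$.  Under any
  scheduler $\gamma$ these events are independent, since $\gamma$ sees
  only the path to the current node.  Thus $\meas^\gamma_s(\beta(DU)) =
  \widehat\rho(u)$, where
  \[
    u_a = \sum_{s' \in S} d_a(s')\,
    \meas^{\gamma_{a,s'}}_{s'}(\beta_a(U)).
  \]
  Here $d_a = \gamma(s,a)$, and $\gamma_{a,s'}$ is the continuation of
  $\gamma$ after the $a$-step from $s$ to $s'$.  All the $d_a$ and
  $\gamma_{a,s'}$ can be chosen independently of one another.  So the
  $u_a$ can simultaneously approach their suprema, which are $\max_d
  \sum_{s'} d(s')\,\PR_{s'}(\beta_a(U))$.  The claim follows because
  $\widehat\rho$ is monotone and continuous.

  (b) The sets $\beta(U_k)$ increase to $\beta(\bigcup_k U_k)$.  Use
  the continuity of each $\meas^\gamma_s$, and exchange the suprema
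  over $k$ and $\gamma$.

  (c) Let $c = \lim_k \PR_s(\beta(U_k))$.  The schedulers form a
  product of finite sets, which is compact.  The number
  $\meas^\gamma_s(\beta(U_k))$ depends on finitely many coordinates of
  $\gamma$, so the sets $\{\gamma \mid \meas^\gamma_s(\beta(U_k)) \geq
  c\}$ are closed and nonempty.  They decrease with $k$, so some
  $\gamma$ lies in all of them.  This $\gamma$ gives measure at least
  $c$ to $\bigcap_k \beta(U_k) = \beta(\bigcap_k U_k)$.  The opposite
  inequality holds by monotonicity.
\end{proof}

\begin{definition}[Certificate]
  A vector $x \in [0,1]^N$ is a \emph{certificate} if
  \begin{equation}\label{eqn:cert}
    x \leq e, \qquad \hR x \leq \hD\hR x, \qquad
    x \leq \lim_{n} \hD^n\hR x .
  \end{equation}
\end{definition}
The second inequality makes the sequence $\hD^n\hR x$ increasing, so
the limit in the third exists.

\begin{theorem}[Correctness]\label{thm:corr}
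  The vector $\val(\Theta)$ is the greatest certificate.
\end{theorem}

\begin{proof}
  Put $v = \val(\Theta)$, so $v \leq e$.  By Lemma~\ref{lem:val}(a), we
  have $\hD^n\hR v = \val(D^nR\,\Theta)$.  By Lemmas~\ref{lem:dead}(a)
  and~\ref{lem:val}(b), these vectors increase to $v$.  Hence $v$ is a
  certificate.

  Now let $x$ be any certificate, let $j \in N$, and let $c < x(j)$.
  We choose positive integers $n_1,n_2,\dots$ so that the maps $G_k =
  \hD^{n_1}\hR \cdots \hD^{n_k}\hR$ satisfy
  \[
    (G_k x)(j) > c \qquad \text{for all } k .
  \]
  This holds for the identity map $G_0$.  If it holds for $G_k$, then
  monotonicity and continuity give
  \[
    G_k x \;\leq\; G_k\big(\lim_n \hD^n\hR x\big) \;=\;
    \lim_n G_k \hD^n\hR x ,
  \]
  so any sufficiently large $n_{k+1}$ will do.

  The valuations $W_k = D^{n_1}R \cdots D^{n_k}R\,\top$ are finitary
  and decrease with $k$.  By Lemma~\ref{lem:val}(a), $\val(W_k) = G_k e
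  \geq G_k x$.  Lemmas~\ref{lem:dead}(b) and~\ref{lem:val}(c) now give
  \[
    v(j) \;\geq\; \val\Big(\bigcap_k W_k\Big)(j) \;=\;
    \lim_k \val(W_k)(j) \;\geq\; c .
  \]
  As $j$ and $c < x(j)$ were arbitrary, $x \leq v$.
\end{proof}

The main theorem of~\cite{xpl} follows.

\begin{corollary}[Decidability]\label{cor:dec}
  Let $s$ be a state of a finite PLTS with rational probabilities.  Let
  $\phi$ be an XPL state formula with rational thresholds, in which the
  argument of every $\PR$ is separable.  Given these inputs, it is
  decidable whether $s \models \phi$.
\end{corollary}

\begin{proof}
  We evaluate the state subformulae of $\phi$ at all states, innermost
  first.  Only the case $\PR_{\bowtie p}\psi$ needs an argument.  The
  state subformulae of $\psi$ have already been evaluated, so each
  $\partial_s$ is computable.  By Lemma~\ref{lem:fact}, exhaustive
  search in the finite set $\mathbb{B}$ finds a stable set containing
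  $\psi$, together with its factorizations.  This gives explicit
  first-order definitions of $\hD$ and $\hR$ over the reals.

  Suppose $\hR x \leq \hD\hR x$.  By continuity, $\lim_n \hD^n\hR x$ is
  a fixed point of $\hD$ above $\hR x$.  By induction on $n$, it lies
  below every $y$ with $\hR x \leq y$ and $\hD y \leq y$.  The third
  inequality of~(\ref{eqn:cert}) is therefore equivalent to
  \[
    \forall y \in [0,1]^N .\; \big(\hR x \leq y \;\land\; \hD y \leq
    y\big) \implies x \leq y .
  \]
  So being a certificate is a first-order property.  By
  Theorem~\ref{thm:corr}, $s \models \PR_{\geq p}\psi$ iff some
  certificate $x$ has $x(s,\psi) \geq p$, and likewise for $>$.
  Fact~\ref{fact:tarski} decides these sentences.  The comparisons $<$
  and $\leq$ are their negations.
\end{proof}

The following example shows what the marks accomplish.

\begin{example}[Model Checking]\label{ex:modchk}
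  Take one action $a$ and states $s_1,s_2,s_3$, with $A$ true only at
  $s_2$.  At $s_1$, the scheduler may stay, or toss a fair coin between
  $s_2$ and $s_3$.  At $s_2$, it may stay or move to $s_1$.  No action
  is present at $s_3$.  Let
  \[
    \chi = \mu Y.(A \lor \diam{a}Y), \qquad
    \psi = \nu X.(\chi \land \diam{a}X).
  \]
  The formula $\psi$ is alternation-free and separable, and says that
  $A$ holds infinitely often.  Its value is $\frac12$ at $s_1$ and $1$
  at $s_2$.

  Consider the dependency graph of~\cite{xpl}, and let $x_1$ and $x_2$
  be the variables of its nodes $(s_1,\diam{a}(\chi \land \psi))$ and
  $(s_2,\diam{a}\psi)$.  Once copies and constants are eliminated, the
  equations are
  \[
    x_1 = \max(x_1, \tfrac12 x_2), \qquad x_2 = \max(x_2, x_1).
  \]
  The variables depend on each other, so they must share a stratum.
  The least solution in $[0,1]^2$ is $(0,0)$ and the greatest is
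  $(1,1)$.  Neither is the true value $(\frac12,1)$.  Thus the
  intermediate correctness theorem of~\cite{xpl} fails here as stated,
  and Theorem~\ref{thm:corr} takes its place.  With marks, staying at
  $s_1$ preserves the conjunct $\bar\chi$ until a reset makes it false,
  whereas staying at $s_2$ meets every deadline.
\end{example}

%---------------------------------------------------------------------
\section{Discussion and Future Work}\label{sec:concl}
The work closest in method is that of Niwi\'nski, Przyby{\l}ko, and
Skrzypczak~\cite{weak}, who compute the measure of languages of weak
alternating tree automata in the absence of schedulers.  They also
transfer operators on families of tree sets to real vectors, and
describe limits as extremal fixed points.  They remove one level of
fixed points at a time, using continuity of a measure from both sides.
A supremum over schedulers is not continuous from above.  For instance,
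if a scheduler can postpone its single visit to $A$ for as long as it
likes, then each event ``$A$ holds after step $n$'' has value $1$,
while their intersection has value $0$.  With deadlines, the only
decreasing limit that we measure is one of finitary valuations.

Mio~\cite{indp} characterizes the values of stochastic meta-parity
games by nested fixed points, and Michalewski and Mio~\cite{tree15}
apply this to game automata.  That theory allows two players and
arbitrary parity conditions, which we do not treat.  Its proof uses
transfinite induction, and a set-theoretic hypothesis that was later
removed~\cite{gmms}.  Applying it here would also require translating
separable formulae into such games.

Breakpoint constructions have been used before for linear-time
properties of MDPs, for example in~\cite{lazy}.  A greatest fixed point
around a least one, as in~(\ref{eqn:cert}), is also the familiar form
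of the value of a B\"uchi objective~\cite{dam}.  In the construction
of~\cite{mh}, disjunctions are resolved by guessing, and a breakpoint
occurs when no marks remain.  Here the whole Boolean combination is
kept and the breakpoints are imposed in advance, so the scheduler has
nothing to guess.

We have made no attempt at efficiency.  The set $\mathbb{B}$ is doubly
exponential in the size of $Q$, and we leave the exact complexity of
the problem open.  Theorem~\ref{thm:corr} needs only a stable set, and
the functions $\rho$ in~(\ref{eqn:fact}) may be arbitrary monotone
functions, such as majority.  It would be useful to have a syntactic
description of this larger class.

\begin{thebibliography}{99}

\bibitem{choquet} G.~Choquet.  Forme abstraite du th\'eor\`eme de
  capacitabilit\'e.  \emph{Annales de l'Institut Fourier}, 9:83--89,
  1959.

\bibitem{gpl} R.~Cleaveland, S.~P. Iyer, and M.~Narasimha.
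  Probabilistic temporal logics via the modal mu-calculus.
  \emph{Theoretical Computer Science}, 342:316--350, 2005.

\bibitem{dam} L.~de~Alfaro and R.~Majumdar.  Quantitative solution of
  omega-regular games.  \emph{Journal of Computer and System Sciences},
  68:374--397, 2004.

\bibitem{gmms} T.~Gogacz, H.~Michalewski, M.~Mio, and M.~Skrzypczak.
  Measure properties of regular sets of trees.  \emph{Information and
    Computation}, 256:108--130, 2017.

\bibitem{xpl} A.~Gorlin and C.~R. Ramakrishnan.  XPL: An extended
  probabilistic logic for probabilistic transition systems.
  arXiv:1604.06118, 2016.

\bibitem{sepgpl} A.~Gorlin and C.~R. Ramakrishnan.  Separable GPL:
  Decidable model checking with more non-determinism.  In
  \emph{CONCUR}, LIPIcs 118, pages 36:1--36:16, 2018.

\bibitem{lazy} E.~M. Hahn, G.~Li, S.~Schewe, A.~Turrini, and L.~Zhang.
  Lazy probabilistic model checking without determinisation.  In
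  \emph{CONCUR}, 2015.  arXiv:1311.2928.

\bibitem{tree15} H.~Michalewski and M.~Mio.  On the problem of
  computing the probability of regular sets of trees.  In
  \emph{FSTTCS}, 2015.  arXiv:1510.01640.

\bibitem{indp} M.~Mio.  Probabilistic modal $\mu$-calculus with
  independent product.  \emph{Logical Methods in Computer Science},
  8(4), 2012.  arXiv:1211.1511.

\bibitem{mh} S.~Miyano and T.~Hayashi.  Alternating finite automata on
  $\omega$-words.  \emph{Theoretical Computer Science}, 32:321--330,
  1984.

\bibitem{weak} D.~Niwi\'nski, M.~Przyby{\l}ko, and M.~Skrzypczak.
  Computing measures of weak-MSO definable sets of trees.  In
  \emph{ICALP}, 2020.  Full version: arXiv:2410.13479.

\bibitem{stirling} C.~Stirling.  \emph{Modal and Temporal Properties of
    Processes}.  Springer, 2001.

\bibitem{se} R.~S. Streett and E.~A. Emerson.  An automata theoretic
  decision procedure for the propositional mu-calculus.
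  \emph{Information and Computation}, 81:249--264, 1989.

\bibitem{tarski} A.~Tarski.  \emph{A Decision Method for Elementary
    Algebra and Geometry}.  University of California Press, 2nd
  edition, 1951.

\end{thebibliography}

\end{document}
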